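# A SHORT PROOF THAT DDOA REACHES THE OPTIMAL ALLOCATION WHENEVER IT IS CONSISTENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-Driven Optimal Allocation (DDOA) is a sequential ranking and selection rule for unknown light-tailed sampling distributions. Chen (2023) states that it is consistent, meaning that it samples every alternative infinitely often, and that it asymptotically satisfies the large deviation balance conditions. We give a short, self-contained analysis under the distributional assumptions of that paper, using monotonicity and the strong law of large numbers. Almost surely, whenever DDOA is consistent, its sampling proportions converge to the optimal allocation and both balance conditions follow. Consistency holds almost surely if the two initial values of the algorithm bracket the true means. For arbitrary initial values it can fail, as we show by example, and we identify exactly the event on which it holds.

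## 1 INTRODUCTION

In ranking and selection, a sampling budget is divided among $M>2$ alternatives in order to find the one with the largest mean. Alternative $x$ produces independent observations $W_x$ from an unknown non-degenerate distribution $F_x$ with mean $\mu_x$. The means are distinct, and $x^*=\arg\max_x\mu_x$. Glynn and Juneja (2004) characterized the best static allocation by a total balance condition and an individual balance condition. Chen and Ryzhov (2019, 2023) turned these conditions into sequential rules for known distribution families. The DDOA algorithm of Chen (2023) does the same with empirical moment generating functions.

The optimality result for DDOA has four parts, Theorems 1–4 of Chen (2023): consistency, bounded sampling ratios, total balance and individual balance. The argument outlined there first bounds the ratios and confines the estimated roots to a compact set. It then introduces a convergence rate for the estimators. Finally, once for each balance condition, it bounds the number of samples taken between successive visits to certain alternatives. Related parametric rules are analyzed by Li and Gao (2022), Du et al. (2025) and Bandyopadhyay et al. (2024). The last of these obtains quantitative bounds under forced exploration, using a fluid model and the implicit function theorem. DDOA also has a journal treatment (Chen 2026), whose hypotheses and proofs we have not examined; our comparisons concern the 2023 paper.

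This paper makes two contributions. First, we replace the convergence analysis by two comparisons. Let $r_x^n$ be the sample size of $x$ divided by that of $x^*$, and let $r_x^*$ be its optimal value. Up to any fixed tolerance, a consistent run of DDOA eventually samples $x$ only when $r_x^n\le r_x^*$. Given these upper bounds, it eventually samples $x^*$ only when $r_x^n\ge r_x^*$ for every $x$. Hence $r_x^n\to r_x^*$, and the balance conditions follow by continuity. No preliminary bound on the ratios, error rate, bound on times between visits, or differential equation is needed.

Second, we settle the role of the two constants $\rho<\nu$ that initialize DDOA. Chen (2023) describes them as prior estimates of the means but places no formal condition on them. Read literally, the consistency claim is then false (Section 4). We prove all four statements almost surely when $\rho\le\mu_x\le\nu$ for every $x$. For arbitrary $\rho<\nu$, we prove them on an explicit event, outside of which consistency almost surely fails. The four-part result is therefore obtained in every case in which it is true.

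Several ingredients come from earlier work. The description of the optimal allocation through ratios follows Garivier and Kaufmann (2016). The principle that an oversampled alternative stops being selected is central to the analysis of top-two methods (Russo 2020; Jourdan et al. 2022). Closest to our argument, You et al. (2023) and Jourdan et al. (2023) apply this principle to ratios in Gaussian models, after first proving total balance separately. Our observation is that the one-sided inequality tested by the algorithm is already enough, so total balance becomes a consequence. Proving consistency by separating finitely and infinitely sampled alternatives is also standard; see Li and Gao (2022).

Section 2 expresses the optimal allocation through ratios. Section 3 states the algorithm and proves the four theorems. Section 4 gives the counterexample, and Section 5 concludes.

## 2 PRELIMINARIES

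### 2.1 Large Deviation Rate Functions

Write $\underline\mu=\min_x\mu_x$ and $\overline\mu=\max_x\mu_x$, and define

$$\Psi_x(\gamma)=\log\mathbb E\,e^{\gamma W_x},\qquad H_x=\Psi_x',\qquad I_x(u)=\sup_\gamma\{\gamma u-\Psi_x(\gamma)\}.$$

**Assumption 1** For every $x$:

- (a) $\Psi_x$ is finite on an open interval $D_x$ containing $0$;
- (b) $I_x(u)<\infty$ for $\underline\mu\le u\le\overline\mu$;
- (c) the equation $H_x(\gamma)=u$ has a solution in $D_x$ for $\underline\mu<u<\overline\mu$.

Parts (a) and (b) are Assumption 1 of Chen (2023), and (c) is the solvability presupposed in equation (3) of that paper. Part (b) implies

$$P(W_x\le\underline\mu)>0,\qquad P(W_x\ge\overline\mu)>0. \tag{1}$$

Indeed, if $W_x<\overline\mu$ almost surely, then $I_x(\overline\mu)\ge-\log\mathbb E\,e^{\gamma(W_x-\overline\mu)}\to\infty$ as $\gamma\to\infty$. The other case is symmetric. When $D_x=\mathbb R$, the limits of $H_x$ at $\pm\infty$ are the endpoints of the support of $F_x$, so (c) follows automatically from (1).

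We use the following standard facts. We have $H_x(0)=\mu_x$. The derivative $H_x'$ is continuous and positive, being the variance of an exponentially tilted distribution. Thus $H_x$ has a continuous, strictly increasing inverse $g_x$ on the open interval $H_x(D_x)$. The function $I_x$ is convex, vanishes at $\mu_x$, and satisfies $I_x'=g_x$ on $H_x(D_x)$. Finally, for $\gamma\in D_x$,

$$J_x(\gamma):=I_x(H_x(\gamma))=\gamma H_x(\gamma)-\Psi_x(\gamma)=\int_0^\gamma tH_x'(t)\,dt. \tag{2}$$

### 2.2 The Optimal Allocation in Terms of Ratios

For alternatives $b,x$ with $\mu_b>\mu_x$ and a ratio $r>0$, consider the equation

$$H_b(\gamma)=H_x(-\gamma/r). \tag{3}$$

Let $u(r)$ be the common value of the two sides at the root, and put

$$G_{b,x}(r)=I_b(u(r))+rI_x(u(r)),\qquad R_{b,x}(r)=\frac{I_b(u(r))}{I_x(u(r))}. \tag{4}$$

**Lemma 1** Under Assumption 1, equation (3) has a unique root for each $r>0$, and $G_{b,x}(r)=\min_u\{I_b(u)+rI_x(u)\}$. The functions $G_{b,x}$ and $R_{b,x}$ are positive, continuous and strictly increasing. Both tend to $0$ as $r\to0$, and $R_{b,x}(r)\to\infty$ as $r\to\infty$.

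*Proof.* The left side of (3) minus the right side is strictly increasing in $\gamma$ and positive at $0$. Any root is therefore unique and negative. Hence (3) amounts to

$$r=-\frac{g_b(u)}{g_x(u)},\qquad u\in U:=(\mu_x,\mu_b)\cap H_b(D_b)\cap H_x(D_x). \tag{5}$$

On the interval $U$, the functions $-g_b$ and $I_b$ are positive and strictly decreasing, while $g_x$ and $I_x$ are positive and strictly increasing. The quotient in (5) is thus continuous and strictly decreasing. It takes every positive value, because $U=(\mu_x,\mu_b)$ by Assumption 1 and $g_x(\mu_x)=g_b(\mu_b)=0$.

It follows that $u(r)$ is continuous and strictly decreasing. Both functions in (4) are then positive and continuous, and $R_{b,x}$ is strictly increasing. By (5), $u(r)$ is a stationary point of the convex function $I_b+rI_x$, hence a minimizer. For $r<s$ this gives

$$G_{b,x}(r)\le I_b(u(s))+rI_x(u(s))<G_{b,x}(s).$$

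The limits of $R_{b,x}$ follow from $u(0+)=\mu_b$ and $u(\infty)=\mu_x$. Finally, the minimum formula gives $G_{b,x}(0+)\le I_b(v)$ for every $v\in U$, and $I_b(v)\to0$ as $v\uparrow\mu_b$. ∎

Abbreviate $G_x=G_{x^*,x}$ and $R_x=R_{x^*,x}$. The optimal allocation of Glynn and Juneja (2004) maximizes

$$V(\alpha)=\min_{x\ne x^*}\ \inf_u\{\alpha_{x^*}I_{x^*}(u)+\alpha_xI_x(u)\}$$

over positive probability vectors $\alpha$. Its characterization is known, and we include a proof for completeness.

**Lemma 2** Under Assumption 1, there are positive numbers $c^*$ and $r_x^*$, $x\ne x^*$, such that

$$\sum_{x\ne x^*}R_x(r_x^*)=1,\qquad G_x(r_x^*)=c^*\quad\text{for all }x\ne x^*. \tag{6}$$

The probability vector $\alpha^*$ with $\alpha_x^*/\alpha_{x^*}^*=r_x^*$ is the unique maximizer of $V$.

*Proof.* By Lemma 1, the function $c\mapsto\sum_{x\ne x^*}R_x(G_x^{-1}(c))$ increases continuously from $0$ to $\infty$ on the interval $(0,\min_{x\ne x^*}\sup G_x)$. Let $c^*$ be the point where it equals $1$, and set $r_x^*=G_x^{-1}(c^*)$.

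Let $u_x$ be the value $u(r_x^*)$ for the pair $(x^*,x)$. For any $\alpha$,

$$V(\alpha)\sum_{x\ne x^*}\frac1{I_x(u_x)}\le\sum_{x\ne x^*}\frac{\alpha_{x^*}I_{x^*}(u_x)+\alpha_xI_x(u_x)}{I_x(u_x)}=1,$$

with equality at $\alpha^*$. Equality requires each $u_x$ to minimize $\alpha_{x^*}I_{x^*}+\alpha_xI_x$, which by (5) forces $\alpha_x/\alpha_{x^*}=r_x^*$. ∎

The two parts of (6) are the total and individual balance conditions.

## 3 MAIN RESULTS

### 3.1 Point Estimates and Their Convergence

Fix $\rho<\nu$. At stage $n\ge2M$, the *data* of alternative $x$ consist of $N_x^n$ values: $\rho$, $\nu$, and the first $N_x^n-2$ terms of an i.i.d. sequence from $F_x$. Here $\sum_xN_x^n=n$. Let $\theta_x^n$ be the average of these values, and define $\Psi_x^n,H_x^n,I_x^n,J_x^n$ from their empirical distribution as in Section 2.1. (Our $J_x^n$ is denoted $I_x^n$ in Chen 2023.)

If $m$ is the largest value of $\gamma w$ over the data $w$, then $\gamma H_x^n(\gamma)\le m$ and $\Psi_x^n(\gamma)\ge m-\log N_x^n$. Hence

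$$J_x^n(\gamma)\le\log N_x^n\quad\text{for all }\gamma. \tag{7}$$

The limits of $H_x^n$ at $-\infty$ and $+\infty$ are the smallest and largest data values. For $b\ne x$ and $r>0$, the function $H_b^n(\gamma)-H_x^n(-\gamma/r)$ therefore increases strictly from a limit at most $\rho-\nu<0$ to a limit at least $\nu-\rho>0$. So the empirical version of (3) always has a unique root. In particular, the symmetric system

$$H_b^n(\gamma_{b,x}^n)=H_x^n(\gamma_{x,b}^n),\qquad N_b^n\gamma_{b,x}^n+N_x^n\gamma_{x,b}^n=0 \tag{8}$$

has a unique solution, which is nonzero when $\theta_b^n\ne\theta_x^n$.

When $\theta_b^n>\theta_x^n$, define $G_{b,x}^n$ and $R_{b,x}^n$ by the empirical version of (4). These functions are also strictly increasing, because the monotonicity proof in Lemma 1 needs only that (3) be solvable for every $r$.

On a given sample path, call an alternative *active* if $N_x^n\to\infty$, and *frozen* otherwise.

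**Lemma 3** Under Assumption 1, the following hold almost surely, for any sampling rule.

- (i) If $x$ is active, then $\Psi_x^n$, $H_x^n$ and $(H_x^n)'$ converge to $\Psi_x$, $H_x$ and $H_x'$ locally uniformly on $D_x$. In particular, $\theta_x^n\to\mu_x$.
- (ii) If $b,x$ are active and $\mu_b>\mu_x$, then $G_{b,x}^n\to G_{b,x}$ and $R_{b,x}^n\to R_{b,x}$ locally uniformly on $(0,\infty)$.

*Proof.* Recall that if monotone functions on an open interval converge on a dense subset to a continuous function, then they converge locally uniformly.

For $j=0,1,2$, the empirical averages of $w^je^{\gamma w}1\{w\ge0\}$ and $w^je^{\gamma w}1\{w<0\}$ are monotone in $\gamma$. The corresponding expectations are finite and continuous on $D_x$. The strong law gives convergence at every rational $\gamma\in D_x$, since the two initial values do not affect the limit. The convergence is thus locally uniform, and (i) follows.

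For (ii), fix $r$ and let $\gamma$ solve (3). For small $\varepsilon>0$, the difference of the two sides of (3) has opposite signs at $\gamma-\varepsilon$ and $\gamma+\varepsilon$. By (i), so does its empirical version for large $n$. The empirical roots $\gamma^n$ therefore converge to $\gamma$. By (i) and (2), $J_b^n(\gamma^n)\to J_b(\gamma)$ and $J_x^n(-\gamma^n/r)\to J_x(-\gamma/r)>0$. This gives pointwise convergence in (ii), and monotonicity makes it locally uniform. ∎

### 3.2 The DDOA Algorithm

Call an alternative a *leader* at stage $n$ if it maximizes $\theta_x^n$. The rule of Chen (2023) is as follows. Ties that it leaves unresolved may be broken arbitrarily.

**Algorithm 1 (DDOA)** Start at $n=2M$ with data $\rho,\nu$ for every alternative. At each stage, take one sample:

1. If there are several leaders, sample a leader with the smallest $N_x^n$.
2. If $b$ is the only leader, solve (8) for each $x\ne b$ and compute
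$$T^n=\sum_{x\ne b}\frac{J_b^n(\gamma_{b,x}^n)}{J_x^n(\gamma_{x,b}^n)},\qquad \Gamma_{b,x}^n=N_b^nJ_b^n(\gamma_{b,x}^n)+N_x^nJ_x^n(\gamma_{x,b}^n).$$
Sample $b$ if $T^n>1$. Otherwise, sample an $x\ne b$ that minimizes $\Gamma_{b,x}^n$.

In the notation of Section 3.1,

$$T^n=\sum_{x\ne b}R_{b,x}^n\!\left(\frac{N_x^n}{N_b^n}\right),\qquad \frac{\Gamma_{b,x}^n}{N_b^n}=G_{b,x}^n\!\left(\frac{N_x^n}{N_b^n}\right). \tag{9}$$

### 3.3 Optimality of DDOA

We work on a sample path where Lemma 3 holds. The only fact needed about the evolution of the sample sizes is the following.

**Lemma 4** Let $b$ be active, $x\ne b$ and $s>0$. If $N_x^n\le sN_b^n$ at every sufficiently late stage at which $x$ is sampled, then $\limsup_nN_x^n/N_b^n\le s$.

*Proof.* Eventually $N_x^n-sN_b^n$ can increase only from a nonpositive value, and only by $1$. It is therefore bounded above. Divide by $N_b^n\to\infty$. ∎

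Let $\mathcal C$ be the event that, at some stage, the data of every alternative contain a value at most $\underline\mu$ and a value at least $\overline\mu$. **If $\rho\le\underline\mu$ and $\nu\ge\overline\mu$, then $\mathcal C$ holds on every path, so all the limits below hold almost surely.** Our theorems are numbered to match those of Chen (2023).

**Theorem 1** Under Assumption 1 and Algorithm 1, almost surely, $N_x^n\to\infty$ for all $x$ if and only if $\mathcal C$ occurs.

*Proof.* By (1), each i.i.d. sequence almost surely contains values of both required kinds. So $\mathcal C$ occurs if all alternatives are active.

Conversely, suppose that $\mathcal C$ occurs and that some alternative is frozen. Let $a$ be the active alternative with the largest mean. We show that $a$ eventually stops being sampled, which is a contradiction. Consider only stages after the last sample of every frozen alternative.

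*Step 1: comparing $a$ with a frozen $f$.* Write $\gamma^n=\gamma_{a,f}^n$. We claim that $\gamma^n\to0$. Take $\varepsilon>0$ with $\pm\varepsilon\in D_a$, and suppose that $\gamma^n\le-\varepsilon$ along a subsequence. By (8), $\gamma_{f,a}^n\to\infty$ along it. Then $H_f^n(\gamma_{f,a}^n)$ tends to the largest data value of $f$, which is at least $\mu_a$ on $\mathcal C$. This is impossible, because

$$H_f^n(\gamma_{f,a}^n)=H_a^n(\gamma^n)\le H_a^n(-\varepsilon)\to H_a(-\varepsilon)<\mu_a.$$

The case $\gamma^n\ge\varepsilon$ is symmetric, which proves the claim.

By Lemma 3(i), $(H_a^n)'$ is uniformly bounded near $0$. The function $(H_f^n)'$ is continuous, positive and no longer depends on $n$. The integral in (2) thus gives constants $K,\kappa>0$ such that, for large $n$,

$$J_a^n(\gamma^n)\le K(\gamma^n)^2,\qquad J_f^n(t)\ge\kappa\min\{t^2,1\}\quad\text{for all }t. \tag{10}$$

By (8), whenever $\theta_a^n\ne\theta_f^n$ and $n$ is large,

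$$\frac{J_a^n(\gamma_{a,f}^n)}{J_f^n(\gamma_{f,a}^n)}\le\frac K\kappa\max\left\{\left(\frac{N_f^n}{N_a^n}\right)^2,(\gamma^n)^2\right\}, \tag{11}$$

and the right side tends to $0$.

*Step 2: $a$ is eventually the only leader.* For large $n$, every other active alternative has a smaller average than $a$, and every frozen alternative has fewer samples than $a$. A tie for the lead would therefore cause a frozen alternative to be sampled. If a frozen $f$ were the only leader, then $T^n$ would contain the reciprocal of the left side of (11). It would exceed $1$, and $f$ would be sampled. Neither can happen.

*Step 3: $T^n\to0$.* The terms of $T^n$ belonging to frozen alternatives tend to $0$ by (11). Fix one frozen $f$. By (7) and (10), $\Gamma_{a,f}^n/N_a^n\to0$.

Now let $y\ne a$ be active and let $s>0$. Since $G_{a,y}^n(s)\to G_{a,y}(s)>0$, at every late stage at which $y$ is sampled we have

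$$G_{a,y}^n(N_y^n/N_a^n)\le\Gamma_{a,f}^n/N_a^n<G_{a,y}^n(s),$$

and so $N_y^n/N_a^n<s$. As $s$ is arbitrary, Lemma 4 gives $N_y^n/N_a^n\to0$. The term $R_{a,y}^n(N_y^n/N_a^n)$ then has upper limit at most $R_{a,y}(s)$ for every $s>0$, so it tends to $0$ by Lemma 1. Thus $T^n\to0$, and $a$ is sampled only finitely often. ∎

The next proof is the core of the paper. It identifies the limits of the sampling ratios directly.

**Theorem 2** Under Assumption 1 and Algorithm 1, almost surely on $\mathcal C$,

$$\lim_{n\to\infty}\frac{N_x^n}{N_{x^*}^n}=r_x^*\quad\text{for all }x\ne x^*.$$

Consequently, $N_x^n/n\to\alpha_x^*$ and $\limsup_nN_x^n/N_y^n<\infty$ for all $x,y$.

*Proof.* By Theorem 1 all alternatives are active, so $x^*$ is eventually the only leader. Write $r_x^n=N_x^n/N_{x^*}^n$, $G_x^n=G_{x^*,x}^n$ and $R_x^n=R_{x^*,x}^n$. The indices $x,y$ below range over the suboptimal alternatives.

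*Upper bound.* Fix $x$ and $s>r_x^*$, so that $G_x(s)>c^*$. By (6) and Lemma 1, we can choose $s_y>r_y^*$ for every $y$ such that

$$\sum_yR_y(s_y)>1,\qquad G_y(s_y)<G_x(s)\quad\text{for all }y.$$

By Lemma 3(ii), these finitely many inequalities also hold for the empirical functions when $n$ is large. Suppose that $x$ is sampled at such a stage. Then $\sum_yR_y^n(r_y^n)=T^n\le1$, so $r_y^n<s_y$ for some $y$. Since $x$ minimizes $\Gamma_{x^*,\cdot}^n$,

$$G_x^n(r_x^n)\le G_y^n(r_y^n)<G_y^n(s_y)<G_x^n(s).$$

Hence $r_x^n<s$. Applying Lemma 4 and letting $s\downarrow r_x^*$ gives $\limsup_nr_x^n\le r_x^*$.

*Lower bound.* Fix $x$ and $0<s<r_x^*$. By (6) and Lemma 1, we can choose $s_y>r_y^*$ for $y\ne x$ such that

$$R_x(s)+\sum_{y\ne x}R_y(s_y)<1.$$

For large $n$ this also holds for the empirical functions, and the upper bound gives $r_y^n<s_y$ for $y\ne x$. At such a stage, $r_x^n\le s$ implies $T^n<1$. So $x^*$ is sampled only when $N_{x^*}^n<N_x^n/s$. Lemma 4, with $x$ as the reference alternative, gives $\liminf_nr_x^n\ge s$. Let $s\uparrow r_x^*$. ∎

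Both balance conditions are now immediate.

**Theorem 3** Under Assumption 1 and Algorithm 1, almost surely on $\mathcal C$,

$$\lim_{n\to\infty}\sum_{x\ne x^*}\frac{J_{x^*}^n(\gamma_{x^*,x}^n)}{J_x^n(\gamma_{x,x^*}^n)}=1.$$

*Proof.* The sum equals $\sum_{x\ne x^*}R_x^n(r_x^n)$ for large $n$. By Theorem 2 and Lemma 3(ii), it converges to $\sum_{x\ne x^*}R_x(r_x^*)=1$. ∎

**Theorem 4** Under Assumption 1 and Algorithm 1, almost surely on $\mathcal C$, for all $y,z\ne x^*$,

$$\lim_{n\to\infty}\frac{\Gamma_{x^*,y}^n}{\Gamma_{x^*,z}^n}=1.$$

*Proof.* The quotient equals $G_y^n(r_y^n)/G_z^n(r_z^n)$ for large $n$. By Theorem 2 and Lemma 3(ii), its numerator and denominator both converge to $c^*>0$. ∎

## 4 ILLUSTRATION OF THE ROLE OF THE INITIAL VALUES

The following example shows that $\rho<\nu$ alone does not ensure consistency.

**Example 1** Let $M\ge3$, $\rho=0$ and $\nu=1$. Let $W_x-100$ be Bernoulli with parameter $p_x$, where the $p_x\in(0,1)$ are distinct. Assumption 1 holds with $D_x=\mathbb R$, but on every path DDOA samples only one alternative.

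*Proof.* All alternatives are tied at stage $2M$, and some alternative $b$ is sampled. Suppose that only $b$ has been sampled before a stage $n>2M$, and put $N=N_b^n\ge3$. Then $b$ is the only leader.

Each $x\ne b$ has data $0,1$. The common value $u$ in (8) therefore lies in $(0,1)$, and $J_x^n(\gamma_{x,b}^n)\le\log2$ by (7). Taking $\gamma=-\log1.1$ in the supremum that defines $I_b^n$ gives

$$J_b^n(\gamma_{b,x}^n)=I_b^n(u)\ge\gamma-\Psi_b^n(\gamma)\ge-\log\frac{1.1+1+(N-2)\,1.1^{-99}}{N}\ge-\log0.701>\tfrac12\log2.$$

Each of the $M-1\ge2$ terms of $T^n$ thus exceeds $1/2$. So $b$ is sampled again, and the claim follows by induction. ∎

Theorems 1 and 2 of Chen (2023) therefore need a condition on the initial values. Any known bounds on the means suffice, such as $\rho=0$ and $\nu=1$ for unshifted Bernoulli observations.

When no bounds are known, a pilot sample helps. Our proofs use the sampling rule only at late stages, so they remain valid if each alternative is first sampled $k$ times. A union bound then gives $P(\mathcal C)\ge1-2M(1-p)^k$, where $p>0$ is the smallest of the probabilities in (1).

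## 5 CONCLUSION

Under Assumption 1, DDOA almost surely reaches the optimal allocation exactly when the range of every alternative's data eventually covers the true means. Initial values that bracket the means guarantee this. The proof rests on the fact that both statistics used by the algorithm are built from increasing functions of the sampling ratios, so the estimates need to be compared with their limits at only finitely many points at a time.

The argument gives no rate of convergence, and so does not recover the intermediate error estimates mentioned in the outline of Chen (2023). Nor does convergence of the allocation imply exponential decay of the probability of incorrect selection; see Li and Wan (2026). A natural next step is to run the two comparisons of Theorem 2 with shrinking tolerances in order to obtain rates for the allocation.
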